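# A Short Proof of the Sufficient Maximum Principle for Jump Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Arrow-type verification theorem of Framstad, Øksendal and Sulem. It consists of a three-point concavity inequality and one use of Itô's product rule, and needs no separation theorem. The hypotheses are theirs, with one proviso of their proof made explicit: the increment of the jump term of the Hamiltonian must be integrable. Two examples show that the theorem is false without this proviso.

**Key words and phrases:** Jump diffusions, sufficient maximum principle, Arrow condition, doubling strategies.

**MSC (2020):** 93E20, 49K45, 60H10.

**JEL classification:** C61.

## 0 Introduction

This note simplifies the proof of the sufficient maximum principle of Framstad, Øksendal and Sulem [6, Theorem 1.1]. Under integrability conditions, that theorem says that a control which maximizes the Hamiltonian is optimal if the terminal reward and the maximized Hamiltonian are concave in the state.

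For deterministic systems such results are due to Mangasarian [10] and Arrow; see Seierstad and Sydsæter [15]. For diffusions see Bismut [2] and Yong and Zhou [16]. The proof in [6] expands the expected terminal and running rewards separately. It then obtains a supergradient of the maximized Hamiltonian from a separating hyperplane, and identifies it by means of an auxiliary maximization. This argument is repeated in [12] and invoked in [4] and, as recently as 2026, in [5]. We know of no simpler proof of the theorem in the literature.

Here the supergradient argument is replaced by the definition of concavity, applied at three points. The two expansions are replaced by one pathwise identity. Section 1 contains the whole proof, and Section 2 compares it with earlier work and credits the ideas used.

The statement needs one correction. The proof in [6] takes the means of certain jump integrals, but the printed hypotheses do not guarantee that these means exist. We state their existence as condition (8). Section 3 shows that this condition cannot be omitted, whether or not the jumps are compensated.

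## 1 The sufficient maximum principle

On a filtered probability space satisfying the usual conditions, let $B$ be an $m$-dimensional Brownian motion. Let $N(dt,dz)$ be a Poisson random measure with intensity $dt\,\lambda(dz)$ on a mark space $Z$. Given a truncation function $\chi:Z\to\{0,1\}$, put

$$\tilde N=N-dt\,\lambda(dz),\qquad \bar N=\chi\tilde N+(1-\chi)N .$$

The $\ell$ independent Poisson measures of [6] correspond to $Z=\{1,\dots,\ell\}\times\mathbf R^n$. The columns of the matrices $\eta$ and $r$ used there become the vectors $\eta$ and $r$ below.

The state $X(t)\in\mathbf R^n$, $0\le t\le T$, starts at a given point and obeys

$$dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dB(t)+\int_Z\eta(t,X(t^-),u(t),z)\,\bar N(dt,dz), \tag{1}$$

with continuous coefficients. For a continuous $f$ and a concave $g$, the *payoff* and the *performance* of $u$ are

$$G(u)=\int_0^T f(t,X(t),u(t))\,dt+g(X(T)),\qquad J(u)=\mathbb E[G(u)]. \tag{2}$$

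A *control* is a predictable, left-continuous process with right limits and values in a closed set $U\subset\mathbf R^k$. The pair $(u,X)$ is *admissible* if $X$ is the unique strong solution of (1) and $\int_0^T|f|\,dt+g^-(X(T))$ has finite mean. Then $J(u)\in(-\infty,\infty]$. An admissible pair which maximizes $J$ is *optimal*.

The *Hamiltonian* is

$$H(t,x,v,p,q,r)=f(t,x,v)+b(t,x,v)\cdot p+\operatorname{tr}\big(\sigma(t,x,v)^\top q\big)+\int_Z\kappa\,d\lambda, \tag{3}$$

where, with $\eta=\eta(t,x,v,z)$ and $r=r(z)$,

$$\kappa=\eta\cdot r+(1-\chi)(\eta\cdot p+x\cdot r). \tag{4}$$

As in [6], only those $r$ for which the integral in (3) converges are considered, and $H$ is assumed differentiable in $x$. The *adjoint equation* of an admissible pair $(\hat u,\hat X)$ is

$$\begin{aligned}
dp(t)&=-\nabla_xH\big(t,\hat X(t),\hat u(t),p(t),q(t),r(t,\cdot)\big)\,dt+q(t)\,dB(t)+\int_Z r(t,z)\,\bar N(dt,dz),\\
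p(T)&=\nabla g(\hat X(T)),
\end{aligned} \tag{5}$$

with $p$ adapted and $q,r$ predictable.

Given a solution of (5), write $h(x,v)=H(t,x,v,p(t),q(t),r(t,\cdot))$. For a second admissible pair $(u,X)$ put $Y=X-\hat X$. For $\varphi=f,b,\sigma,\eta,\kappa,H$, let $\delta\varphi$ be the value of $\varphi$ at $(X,u)$ minus its value at $(\hat X,\hat u)$, with the same $(p,q,r)$ in both. In stochastic integrands, $X,\hat X,Y$ and $p$ stand for their left limits; this makes no difference in $dt$-integrals.

**Theorem 1.1.** *Consider an admissible pair $(\hat u,\hat X)$ and a solution $(p,q,r)$ of (5). Assume that for almost all $(t,\omega)$*

$$\hat H(x):=\sup_{v\in U}h(x,v)\ \text{ is finite and concave on }\mathbf R^n,\qquad h(\hat X(t),\hat u(t))=\hat H(\hat X(t)). \tag{6}$$

*Assume also that every admissible pair $(u,X)$ satisfies*

$$\mathbb E\int_0^T\Big\{|q^\top Y|^2+|\sigma^\top p|^2+\int_Z\chi\,\big[(r\cdot Y)^2+(\eta\cdot p)^2\big]\,d\lambda\Big\}\,dt<\infty, \tag{7}$$

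*where $\sigma$ and $\eta$ are evaluated at $(X,u)$, and*

$$\mathbb E\int_0^T\!\!\int_Z|\delta\kappa|\,d\lambda\,dt<\infty. \tag{8}$$

*Then $(\hat u,\hat X)$ is optimal.*

**Remark 1.2.** Condition (6) corresponds to [6, (10)–(11)], and (7) is [6, (8)–(9)]. Condition (8) is not displayed in the theorem of [6]. It enters through the proviso in Lemma 1.3 of that paper that the means exist, and through its formula (15), where $N$ is replaced by its compensator in the expected integral of each summand of $\delta\kappa$. We use (8) only to make the same replacement for their sum.

The condition is void when there are no jumps. It follows from the Cauchy–Schwarz inequality when $\chi\equiv1$ and $r$ and $\delta\eta$ are square integrable.

We use two basic facts of stochastic calculus [8, Chapter II].

- *The product rule.* We have $d(p\cdot Y)=p\cdot dY+Y\cdot dp+d[p,Y]$, where $[p,Y]$ is the covariation of the Brownian parts plus the sum of the inner products of the jumps.
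- *Zero means.* The integral of a predictable integrand against $B$ or $\tilde N$ has mean zero if the integrand is in $L^2(dt\,dP)$ or $L^2(d\lambda\,dt\,dP)$, respectively. For $\tilde N$ the same holds if the integrand is in $L^1(d\lambda\,dt\,dP)$.

**Proof of Theorem 1.1.** Fix an admissible pair $(u,X)$. For $\varepsilon\ge0$ we have $(1+\varepsilon)\hat X=\varepsilon X+(\hat X-\varepsilon Y)$. Hence (6) gives, for almost all $(t,\omega)$,

$$\varepsilon\,h(X,u)+h(\hat X-\varepsilon Y,\hat u)\ \le\ \varepsilon\hat H(X)+\hat H(\hat X-\varepsilon Y)\ \le\ (1+\varepsilon)\,h(\hat X,\hat u). \tag{9}$$

The outer members agree at $\varepsilon=0$. Comparing their right derivatives there, we get

$$\delta H\le Y\cdot\nabla_xh(\hat X,\hat u). \tag{10}$$

Next, by (1), (5) and the product rule,

$$\begin{aligned}
d(p\cdot Y)={}&\big\{\delta b\cdot p+\operatorname{tr}(\delta\sigma^\top q)-Y\cdot\nabla_xh(\hat X,\hat u)\big\}\,dt+(p^\top\delta\sigma+Y^\top q)\,dB\\
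&+\int_Z(\delta\eta\cdot p+Y\cdot r)\,\bar N(dt,dz)+\int_Z\delta\eta\cdot r\,N(dt,dz).
\end{aligned}$$

Since $\bar N=\chi\tilde N+(1-\chi)N$, the total coefficient of $N$ is $\delta\kappa$. Compensating this term and adding $\delta f\,dt$ gives

$$\delta f\,dt+d(p\cdot Y)=\big\{\delta H-Y\cdot\nabla_xh(\hat X,\hat u)\big\}\,dt+dM, \tag{11}$$

where $M(0)=0$ and

$$dM=(p^\top\delta\sigma+Y^\top q)\,dB+\int_Z\chi\,(\delta\eta\cdot p+Y\cdot r)\,\tilde N(dt,dz)+\int_Z\delta\kappa\,\tilde N(dt,dz).$$

Now $Y(0)=0$, and $g(X(T))-g(\hat X(T))\le p(T)\cdot Y(T)$ because $g$ is concave. Integrating (11) and using (10), we obtain

$$G(u)\le G(\hat u)+M(T)\qquad\text{a.s.} \tag{12}$$

The first two integrals in $M(T)$ have mean zero by (7), applied to $u$ and to $\hat u$. The third has mean zero by (8). Hence $J(u)\le J(\hat u)$. $\square$

## 2 Relation to earlier proofs

Differentiating $p\cdot Y$ is the classical device of [10] and [2], and we share it with [6]. The rest of the argument is simpler in two ways.

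First, (9) does the work of [6, (18)–(24)] and of the auxiliary maximization that follows those formulas. The third point $\hat X-\varepsilon Y$ is placed on the far side of $\hat X$ from $X$. With this choice the trivial bound $h\le\hat H$ and the concavity of $\hat H$ point in the same direction. No supergradient has to be produced or identified, and no derivative of $\hat H$ is taken, not even a one-sided one.

Second, (11) does the work of [6, (13)–(17)]. The Hamiltonian appears directly in the drift, so there is no second expansion to cancel against the first. The drift is discarded by its sign before any expectation is taken, so its individual terms need not have means.

These ideas have precedents.

- The fact behind (10) concerns a concave function touched from below by a differentiable one. It is the lemma of Benveniste and Scheinkman [1].
- Milgrom and Segal [11, Corollary 3] showed that such envelope results can be proved without separation, a point stressed by Oyama [13]. Inequality (9) is a form of that elementary approach which bypasses the differentiability of the envelope.
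- Inequality (10) is the stochastic counterpart of the sufficient condition of Leitmann and Stalford [9].
- Pathwise comparisons up to a term of mean zero, like (12), occur in Davis and Burstein [3] and Rogers [14].

## 3 Two examples with doubling strategies

This section is not needed for the proof. It shows that (8) cannot be left out, by adapting the doubling strategies familiar from finance [7].

In both examples $f=0$, $\sigma=0$, $q=0$ and $\hat u=0$. The measure $\lambda$ is a unit point mass, so $N$ is a Poisson process $N(t)$ of rate 1. Almost surely it has finitely many jumps in $[0,2]$, and none at the times 1 and 2.

**Example 3.1 (Uncompensated jumps).** Take $\chi=0$, $n=1$, $T=1$, $U=\mathbf R$ and $g(x)=x$. Let

$$dX(t)=u(t)\,(dt-dN(t)),\qquad X(0)=0 .$$

This is the wealth of an insurer who sells cover $u$ at the fair premium. Here $H=(x-v)r$. Thus $(p,r)=(1,0)$ solves (5), and $h\equiv0$, so (6) holds. The integrand in (7) vanishes for every control.

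Let $\tau_0=0$ and let $\tau_1<\tau_2<\cdots$ be the jump times. Define $u(0)=1$ and, recursively for $\tau_i<1$,

$$u(t)=\frac{1-X(\tau_i)}{1-\tau_i},\qquad \tau_i<t\le\tau_{i+1}\wedge1 .$$

This control is predictable and left-continuous, with finitely many steps. After the last $\tau_i<1$ the wealth moves linearly to $X(1)=1$. So $u$ is admissible, and $J(u)=1>0=J(\hat u)$.

**Example 3.2 (Compensated jumps).** Take $\chi=1$, $n=3$, $T=2$, $U=[0,1]$ and $g(x)=x_1+x_2+x_3$. Let $S$ be the cyclic shift $S(x_1,x_2,x_3)=(x_3,x_1,x_2)$, and put

$$\eta=Sx-x,\qquad b=(1-t)^+v\,x+Sx-x,\qquad X(0)=e_1=(1,0,0).$$

The solution of (1) is

$$X(t)=a(t)\,S^{N(t)}e_1,\qquad a(t)=\exp\int_0^t(1-s)^+u(s)\,ds .$$

Hence $J(\hat u)=1$, while the constant control $1$ gives $e^{1/2}$.

To solve (5) we construct an adapted, piecewise polynomial process $w=(\pi,\pi,\rho)$. Put $w=0$ on $[0,1]$. Suppose $w(s)$ is known, where $s=1$ or $s$ is a jump time in $(1,2)$. Until the next jump, let $\rho$ be the polynomial of degree at most 3 which has the given value at $s$ and satisfies

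$$\rho'(s)=\rho(s)-\pi(s),\qquad\rho(2)=1,\qquad\rho'(2)=0,$$

and let $\pi=\rho-\rho'$. At the next jump time $\tau$ set $w(\tau)=(w-w')(\tau^-)$. There are finitely many jumps, so $w(2)=(1,1,1)$.

Define

$$p=S^Nw,\qquad r=S^N\{S(w-w')-w\},$$

with left limits on the right-hand side of the second formula. Then $dp=S^Nw'\,dt+r\,dN$ and $p(2)=(1,1,1)=\nabla g$.

Since $(1-t)^+p(t)=0$, we have $h(x,v)=(Sx-x)\cdot(p+r)$. This is linear in $x$ and independent of $v$, so (6) holds. For almost all $t$ we have $p+r=S^{N+1}(w-w')$, and therefore

$$\nabla_xh=(S^{-1}-I)(p+r)=-S^Nw'-r .$$

Thus $dp=-\nabla_xh\,dt+r\,d\tilde N$, which is (5). Finally, for every control and almost all $t$,

$$\eta\cdot p=a\,(Se_1-e_1)\cdot w=0,\qquad r\cdot Y=(a-1)(\rho-\rho'-\pi)=0,$$

so (7) holds.

In each example $\hat u$ satisfies (5)–(7) and is not optimal. This proves the following.

**Theorem 3.3.** *If (8) is omitted, Theorem 1.1 becomes false, both for $\chi\equiv0$ and for $\chi\equiv1$.*

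**Remark 3.4.** Only the second summand of (4) is present in Example 3.1, and only the first in Example 3.2. So neither summand can be left out of (8). The examples do not affect versions of the theorem, such as the one in [5], that take $\chi\equiv1$ and require $r$ and $\eta$ to be square integrable, since (8) then holds automatically.
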